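# Equilibria of Resource Games with Several Responsible Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many parties draw on one resource, self-interest can ruin it. Vahmian and Paarporn modeled this as a two-level game in which $M$ identical greedy players choose extraction rates while a single responsible population restores the resource, and they computed its unique symmetric equilibrium. We allow any number $N$ of different responsible populations, unequal caps on extraction, and asymmetric play, and we describe all pure Nash equilibria that sustain the resource. For $N=1$ they form one explicit polytope. For $N\ge2$ there can be $N$ symmetric ones. A dichotomy appears when $M$ is large, with the responsible populations fixed and the caps bounded away from zero. If some responsible population does not reward mutual cooperation at depletion, there is exactly one sustaining equilibrium, even among correlated equilibria, and its resource level is of order $1/M$. Otherwise the sustaining pure equilibria form a continuum with one positive resource level, set by the weakest policy. The sustaining pure equilibria for $N=1$, and the symmetric one for large $M$, can also be realized along the actual dynamics, where no bounded time-varying deviation raises a player's long-run average payoff.

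## I. Introduction

A common resource is often shared by several communities, each with its own rules. Some reward restraint when the resource is scarce, and others take what they can. Whether the outcome is a tragedy of the commons depends both on individual behavior and on the authorities who set the rules.

Feedback-evolving games couple individual behavior to the state of the resource [2], [3]. Paarporn and Nelson [4] added a greedy population whose authority optimizes its extraction rate. Vahmian and Paarporn [1] then let $M$ such authorities compete in a *resource extraction game*. Their main result [1, Thm. 4.1] computes the unique symmetric equilibrium that sustains the resource. It concerns one responsible population, identical players, symmetric pure profiles and constant rates. A fuller uniqueness theory, unequal masses, heterogeneous populations and many-player regimes are proposed there as future work.

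This paper treats $N$ responsible populations with arbitrary responsible policies and rates, and $M$ greedy players with arbitrary caps on extraction. For $N\ge2$ the steady-state resource level can have kinks and jumps as a function of total extraction. The game then need not be concave, and the method of [1] does not apply.

Our main result is Theorem 4.1, which has three parts.

1. Sustaining pure equilibria always exist and form a union of explicit polytopes. Without caps and for $M\ge2$, there are at most $4N^2$ polytopes, and some instances have at least $N$.
2. For $N=1$ there is a single polytope. This recovers [1, Thm. 4.1] and shows exactly when its equilibrium is unique among all sustaining profiles.
3. For any fixed responsible populations and caps bounded away from zero, a single polytope remains once $M$ is large. It is either a point, which is then the only sustaining correlated equilibrium, or a set of dimension $M-1$ at full capacity.

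The equilibria of part 2 and the symmetric equilibrium of part 3 also withstand bounded time-varying deviations. Finally, Proposition 5.1 shows that the many-player tragedy is averted if and only if *every* responsible population rewards mutual cooperation at depletion.

**Related works:** The high-level game is a Cournot game with zero costs. For $N=1$, no caps and a continuous resource function, uniqueness of the sustaining pure equilibrium also follows from the theory of concave pro-rata games [5]. Our existence proof uses the known ordinal potential of Cournot games [6], [7]. The continuum at capacity arises as in Nash's demand game [8], and Section V is a competitive limit in the spirit of [9].

Uniqueness of correlated equilibrium is known for Cournot games with linear or suitably curved demand [10], [11] and for classes of concave games [12], [13]; see [14] for recent general criteria. From [12], [13] we take the idea of moving every recommendation slightly toward the equilibrium. Our many-player argument needs smoothness only near the point of depletion. The storage function in Section III is of the Volterra type familiar from passivity results for replicator dynamics [15], and bounding average payoffs by a storage function is standard in economic control [16].

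Section II recalls the single-population model, and Section III sets up the general game. Section IV states and proves the main theorem. Section V draws its consequences for the resource.

## II. Preliminary: single population

In the model of [2], a fraction $x$ of a population consumes little, and $n\in[0,1]$ is the resource level. The dynamics are

$$\dot x=x(1-x)g(x,n),\qquad \dot n=\epsilon n(1-n)\big(\theta x-\beta(1-x)\big).$$

Here $\epsilon>0$, the restoration rate is $\theta>0$, and the consumption rate is $\beta>0$ (written $\alpha$ in [1]). The payoff advantage of low consumption is $g(x,n)=G(x)-nD(x)$, where

$$G(x)=(1-x)\delta_{SP0}+x\delta_{RT0},\qquad D(x)=G(x)+(1-x)\delta_{PS1}+x\delta_{TR1}.$$

The *policy* $(\delta_{SP0},\delta_{RT0})$ consists of the rewards for unilateral and for mutual cooperation when the resource is depleted.

**Assumption 1.** High consumption dominates under abundance: $\delta_{TR1},\delta_{PS1}>0$.

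**Definition 1.** A population is *responsible* if $\delta_{SP0}>0$ and

$$\max\Big\{-\frac{\theta}{\beta}\delta_{SP0},\,-\delta_{TR1}\Big\}<\delta_{RT0}<\frac{\delta_{TR1}}{\delta_{PS1}}\delta_{SP0}.$$

This is the interior of the policy region of [1]. On the boundary, either Assumption 2 of [1] fails or the resource function defined there vanishes identically.

For a responsible population, $D>0$ on $[0,1]$ and $Y:=\delta_{TR1}\delta_{SP0}-\delta_{RT0}\delta_{PS1}>0$. Put $\rho:=G/D$, so that $g=D(x)(\rho(x)-n)$. For $x,\hat x\in[0,1]$, differentiation gives

$$\rho'(x)=-\frac{Y}{D(x)^2}<0,\qquad \frac{d^2}{dx^2}\big[(x-\hat x)\rho(x)\big]=-\frac{2YD(\hat x)}{D(x)^3}<0. \tag{1}$$

The second formula is the concavity computation of [1, Lemma 4.2].

Define the thresholds

$$\ell:=\rho(1)=\frac{\delta_{RT0}}{\delta_{RT0}+\delta_{TR1}},\qquad u:=\rho(0)\in(0,1).$$

Let $\xi(n)$ equal $1$ for $n\le\ell$, $\rho^{-1}(n)$ for $\ell\le n\le u$, and $0$ for $n\ge u$. This is the share of low consumers at which the population settles when the resource is held at $n$. On $[\ell,u]$, the function $\xi$ is linear-fractional with negative derivative. With $w:=\theta+\beta$, Definition 1 gives $w\xi(0)-\beta>0$.

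## III. Model: Extraction game with several responsible populations

Consider responsible populations $k=1,\dots,N$, each with its own parameters, and greedy populations $i=1,\dots,M$. Greedy population $i$ has a share $y_i$ of low consumers, a restoration rate $\vartheta_i>0$ and an extraction rate $\alpha_i\ge0$. As in [1], both of its policy parameters are negative, so its payoff advantage $\tilde g_i$ is negative on $[0,1]^2$. Write

$$s:=\sum_i\alpha_i,\qquad z(x):=\sum_k(w_kx_k-\beta_k),\qquad e:=\sum_i(\vartheta_i+\alpha_i)y_i.$$

The state evolves in the open unit cube according to

$$\begin{aligned}\dot x_k&=x_k(1-x_k)D_k(x_k)\big(\rho_k(x_k)-n\big),\\ \dot y_i&=y_i(1-y_i)\tilde g_i(y_i,n),\\ \dot n&=\epsilon n(1-n)\big(z(x)-s+e\big).\end{aligned}\tag{2}$$

For $N=1$ this is the system of [1]. The quantity $\log(y_i/(1-y_i))$ decreases at least linearly in time. Hence $e(t)\to0$ exponentially whenever the rates $\alpha_i$ are bounded, even if they vary in time.

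Define the *net supply* $Z(n):=\sum_k(w_k\xi_k(n)-\beta_k)$ and the *capacity* $K:=Z(0)>0$. The function $Z$ is continuous and nonincreasing, and $Z(1)<0$. The *resource function* is

$$R(s):=\begin{cases}\max\{n\in[0,1]:Z(n)\ge s\},&0\le s\le K,\\0,&s>K.\end{cases}$$

Writing $v_+=\max\{v,0\}$, we also set

$$n_\infty:=\Big(\min_k\ell_k\Big)_+=\Big(\min_k\frac{\delta^k_{RT0}}{\delta^k_{RT0}+\delta^k_{TR1}}\Big)_+. \tag{3}$$

**Lemma 3.1.**

(a) $R$ is upper semicontinuous and left-continuous. On $[0,K]$ it is strictly decreasing and satisfies $Z(R(s))=s$. Moreover $R(K)=n_\infty$, and $K=\sum_k\theta_k$ if $n_\infty>0$.

(b) There is $\eta\in(0,K/2)$ such that the restriction of $R$ to $[K-2\eta,K]$ is $C^2$ with $R'<0$. There are $c_0,C_0>0$ such that

$$c_0(K-s)\le R(s)-n_\infty\le C_0(K-s)\qquad(0\le s\le K). \tag{4}$$

*Proof.* (a) For $n\in(0,1]$, the set $\{s:R(s)\ge n\}=\{s\ge0:s\le Z(n)\}$ is closed. So the nonincreasing function $R$ is upper semicontinuous and left-continuous. Continuity of $Z$ and $Z(1)<0$ give $Z(R(s))=s$, which makes $R$ injective on $[0,K]$.

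The function $Z$ is constant on $[0,n_\infty]$, with value $\sum_k\theta_k$ if $n_\infty>0$. On a short closed interval starting at $n_\infty$, the functions $\xi_k$ with $\ell_k\le n_\infty$ are smooth with negative derivative, and the others equal $1$. There is at least one of the first kind, so $Z$ is smooth there with $Z'<0$. In particular $R(K)=n_\infty$.

(b) Near $K$, the function $R$ is the inverse of $Z$ on that interval. This gives the first claim and (4) on $[K-2\eta,K]$. On $[0,K-2\eta]$, both $K-s$ and $R(s)-n_\infty$ lie between positive constants. ∎

Call $s\in[0,K]$ *exceptional* if $\xi_k(R(s))\in\{0,1\}$ for all $k$. Such an $s$ is determined by the nonempty set $\{k:\ell_k\ge R(s)\}$. These sets are nested, so at most $N$ totals are exceptional.

**Lemma 3.2.** If the rates are constant and $s$ is not exceptional, then $n(t)\to R(s)$ from every interior initial state.

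*Proof.* For a reference point $(\hat x,\hat n)\in[0,1]^{N+1}$, put

$$V:=\sum_kw_k\int_{\hat x_k}^{x_k}\frac{v-\hat x_k}{v(1-v)D_k(v)}\,dv+\frac1\epsilon\int_{\hat n}^{n}\frac{v-\hat n}{v(1-v)}\,dv.$$

This is finite and nonnegative at interior states. Along (2), whether or not the rates are constant,

$$\dot V=\sum_kw_k(x_k-\hat x_k)\big(\rho_k(x_k)-\hat n\big)+(n-\hat n)\big(z(\hat x)-s+e\big). \tag{5}$$

Suppose $\hat x_k=\xi_k(\hat n)$ for all $k$. Then $(x_k-\hat x_k)(\rho_k(\hat x_k)-\hat n)\le0$, so by (1) there is $\gamma>0$ with

$$\sum_kw_k(x_k-\hat x_k)\big(\rho_k(x_k)-\hat n\big)\le-\gamma|x-\hat x|^2. \tag{6}$$

Taking $\hat n=R(s)$ gives $\dot V\le-\gamma|x-\hat x|^2-(s-K)_+n+e$. Hence $|x-\hat x|^2$ and $(s-K)_+n$ are integrable in time.

Barbalat's lemma says that a uniformly continuous function with a convergent integral on $[0,\infty)$ tends to zero. Thus $x\to\hat x$, and $n\to0$ if $s>K$. If $s\le K$, choose $k$ with $\hat x_k\in(0,1)$. The same lemma gives $\dot x_k\to0$, so $n\to\rho_k(\hat x_k)=R(s)$. ∎

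At a positive exceptional total, $R$ equals its left limit. This is the optimistic convention that [1] adopts at $s=\theta$.

### Hierarchical resource extraction game

Player $i$ chooses a finite rate $\alpha_i\in[0,m_i]$ and receives

$$U_i(\boldsymbol\alpha):=\alpha_iR(s).$$

The cap $m_i\in(0,\infty]$ represents the mass of population $i$ times the largest possible extraction per head. The game of [1] has $N=1$ and no caps, meaning that $m_i=\infty$ for all $i$.

"Nash equilibrium" means a pure one. A Borel distribution on profiles is a *correlated equilibrium* if

$$\mathbb E\,U_i(\boldsymbol\alpha)\ge\mathbb E\,U_i(f(\alpha_i),\alpha_{-i})$$

for every $i$ and every Borel map $f$ of player $i$'s strategy set into itself. This includes mixed Nash equilibria. The distribution is a *coarse correlated equilibrium* if the inequality holds for all constant $f$. A profile is *sustaining* if $R(s)>0$, and a distribution is sustaining if this holds almost surely.

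The utilities $U_i$ presume constant rates and the convention above. The next definition tests a profile against the actual dynamics. A *schedule* for player $i$ is a bounded measurable function $\alpha_i(\cdot)$ of time with values in $[0,m_i]$. Along (2), it earns

$$J_i^T:=\frac1T\int_0^T\alpha_i(t)n(t)\,dt.$$

**Definition 2.** A profile $\boldsymbol\alpha^*$ is *dynamically implementable* if, for every interior initial state, there are schedules with the following properties for every $i$.

- $\alpha_i(t)\to\alpha_i^*$ and $J_i^T\to U_i(\boldsymbol\alpha^*)$.
- If player $i$ alone switches to any other schedule, then $\limsup_{T\to\infty}J_i^T\le U_i(\boldsymbol\alpha^*)$.

Such schedules form an open-loop Nash equilibrium for long-run average payoffs.

## IV. Analysis and Main Results

We first set aside outcomes in which the resource is destroyed.

**Lemma 4.1.**

(a) A profile with $R(s)=0$ is a Nash equilibrium if and only if $s-\alpha_i\ge K$ for all $i$.

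(b) If a correlated or coarse correlated equilibrium has $\mathbb P(R>0)>0$, then conditioning on $\{R>0\}$ gives an equilibrium of the same kind.

*Proof.* (a) Player $i$ can obtain positive utility exactly when $s-\alpha_i<K$.

(b) On $\{R=0\}$, obedience pays zero and every deviation pays at least zero. Removing this event preserves each equilibrium inequality. ∎

Deviations beyond capacity pay nothing. So the sustaining Nash equilibria are exactly the equilibria under the coupling constraint $s\le K$, which is the setting of [1, Thm. 4.1].

For $s>0$ with $R(s)>0$, and for $s'\ne s$, define

$$\psi(s,s'):=\frac{(s'-s)R(s')}{R(s)-R(s')},$$

$$H(s):=\inf_{0\le s'<s}\psi(s,s'),\qquad L_i(s):=\sup_{s'>s}\min\{\psi(s,s'),\,m_i+s-s'\}\ge0,$$

$$\mathcal P(s):=\Big\{\boldsymbol\alpha:\ \sum_i\alpha_i=s,\ \ L_i(s)\le\alpha_i\le\min\{m_i,H(s)\}\text{ for all }i\Big\}.$$

Wherever $R'$ exists and is negative, put $h:=-R/R'$. At $0$ and $K$ we take derivatives from within $[0,K]$. Then

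$$\frac{\partial U_i}{\partial\alpha_i}=|R'(s)|\,\big(h(s)-\alpha_i\big). \tag{7}$$

**Lemma 4.2.** A sustaining Nash equilibrium exists, and each one has $s>0$. Those with total $s$ form the set $\mathcal P(s)$. If $s<K$ and $R$ is smooth near $s$ with $R'(s)<0$, then such an equilibrium satisfies

$$\alpha_i=\min\{m_i,h(s)\}\quad\text{for all }i. \tag{8}$$

*Proof.* The upper semicontinuous function $R(s)\prod_i\alpha_i$ attains a positive maximum on $\prod_i[0,\min\{m_i,K\}]$. It equals $U_i\prod_{j\ne i}\alpha_j$, so a maximizer is a sustaining Nash equilibrium. The zero profile is not an equilibrium, because a small positive rate is profitable.

Player $i$ can move the total to $s'$ if $0\le\alpha_i+s'-s\le m_i$. The move is unprofitable exactly when

$$(\alpha_i+s'-s)R(s')\le\alpha_iR(s).$$

For $s'<s$ this reads $\alpha_i\le\psi(s,s')$, and it holds automatically if $\alpha_i+s'-s<0$. So no decrease is profitable if and only if $\alpha_i\le H(s)$.

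For $s'>s$ it reads $\alpha_i\ge\psi(s,s')$. By left-continuity, it suffices to test those $s'$ with $\alpha_i<m_i+s-s'$. So no increase is profitable if and only if $\alpha_i\ge L_i(s)$.

Finally, (8) is the first-order condition obtained from (7). ∎

When $N=1$ we drop the index $k$, and $R(s)=\rho((\beta+s)/w)$ on $[0,K]$.

**Lemma 4.3.** Let $N=1$ and $\Gamma(s):=\sum_i\min\{m_i,h(s)\}$. If $0<s<s'\le K$ and $\Gamma(s)\le s$, then $\Gamma(s')<s'$. If $\delta_{RT0}\le\delta_{SP0}$, then $h(s)/s$ is strictly decreasing on $(0,K]$.

*Proof.* At $x=(\beta+s)/w$, write $G=p-qs$ and $D=r-vs$. Then $p,r>0$ and $q=(\delta_{SP0}-\delta_{RT0})/w$. Also $\Delta:=qr-pv=Y/w>0$, and

$$h(s)=\frac{(p-qs)(r-vs)}{\Delta},\qquad\Big(\frac{h(s)}s\Big)'=\frac{qvs^2-pr}{\Delta s^2}.$$

If $q\ge0$, then $0\le qs\le p$ and $vs<r$, so the derivative is negative. Hence $\Gamma(s)/s$ is strictly decreasing too.

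If $q<0$, then $v<0$ and $\Delta\,(h(s)-s)=pr-2qrs+qvs^2>0$. Since $h(s)>s$, the difference $\Gamma(s)-s$ has the sign of $\sum_im_i-s$. The first claim follows in both cases. ∎

In the next two lemmas, the responsible populations and a number $m>0$ are fixed, and all caps are at least $m$. Constants, and the meaning of "large $M$", depend only on these fixed data. We shrink $\eta$ so that $\eta\le m$. If $n_\infty=0$, then $h'(K)=-1$, and we shrink $\eta$ further so that $h$ is decreasing on $[K-\eta,K]$.

**Lemma 4.4.** Let $M$ be large, and let $\boldsymbol\alpha^*$ be a sustaining Nash equilibrium with total $s^*$. If $n_\infty>0$, then $s^*=K$. If $n_\infty=0$, then $0<K-s^*=O(1/M)$ and $\alpha_i^*=h(s^*)=s^*/M$ for all $i$.

*Proof.* Some player has rate, and hence utility, at most $K/M$. If $s^*\le K-\eta$, then by (4) the rate $\eta/2$ would earn that player at least $c_0\eta^2/4$. So $s^*>K-\eta$ for large $M$.

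Suppose $s^*<K$. Then (8) holds. When $Mm>K$ it forces $h(s^*)<m$, so $\alpha_i^*=h(s^*)=s^*/M$. Consequently

$$R(s^*)=|R'(s^*)|\,s^*/M=O(1/M). \tag{9}$$

If $n_\infty>0$, this is impossible for large $M$. If $n_\infty=0$, then $s^*<K$ because the profile is sustaining, and (4) gives $K-s^*=O(1/M)$. ∎

A correlated equilibrium could put a little probability on totals far below capacity, where $R$ may jump and first-order conditions fail. The next proof shows that such an event costs a deviator too little to offset what can be gained near capacity.

**Lemma 4.5.** Let $n_\infty=0$, let $M$ be large, and let $\boldsymbol\alpha^*$ be a sustaining Nash equilibrium. Then the point mass at $\boldsymbol\alpha^*$ is the only sustaining correlated equilibrium.

*Proof.* By Lemma 4.4, all rates $\alpha_i^*$ equal $a:=h(s^*)\le K/M$, and $K-s^*\le\eta/2$. Take a sustaining correlated equilibrium, and put

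$$\zeta:=K-s\in(0,K],\qquad B:=\{\zeta>\eta\},\qquad d_i:=\alpha_i-a,\qquad W:=\sum_id_i^2.$$

Let $F_i$ be the event $\{d_i\le-\eta/(4M)\}$. Player $i$ can tell from its own recommendation whether $F_i$ occurs.

**Step 1: $B$ is unlikely given $F_i$.** Suppose $\mathbb P(F_i)>0$, and let $\mu:=\mathbb E[\zeta\mid F_i]>0$. Player $i$ does not gain by switching to a fixed rate $b\in(0,m]$ on $F_i$. The new total is at most $s+b$, so (4) gives

$$\frac{KC_0}{M}\,\mu\ \ge\ \mathbb E[U_i\mid F_i]\ \ge\ c_0b\,\mathbb E[(\zeta-b)_+\mid F_i].$$

For $b=\eta\mu/(2K)\le\mu/2$, the right side is at least $c_0\eta\mu^2/(4K)$. Hence $\mu=O(1/M)$. For $b=\eta/2$, the right side is at least $c_0\eta^2\,\mathbb P(B\mid F_i)/4$. Hence $\mathbb P(B\mid F_i)\le C_1/M^2$ for a constant $C_1$. For large $M$ it follows that

$$\mathbb P(B\cap F_i)\le\frac{2C_1}{M^2}\,\mathbb P(B^c\cap F_i)\le\frac{32C_1}{\eta^2}\,\mathbb E[d_i^2\mathbf 1_{B^c}].$$

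These inequalities also hold when $\mathbb P(F_i)=0$.

**Step 2: on $B$, many of the events $F_i$ occur.** On $B$ we have $\sum_i(-d_i)=s^*-s\ge\eta/2$. Players for whom $F_i$ fails contribute at most $\eta/4$ in total. Every other player contributes at most $a\le K/M$. So at least $\eta M/(4K)$ of the events $F_i$ occur. Summing the bound of Step 1 over $i$ gives a constant $C_2$ with

$$\mathbb P(B)\le\frac{C_2}{M}\,\mathbb E[W\mathbf 1_{B^c}]. \tag{10}$$

**Step 3: a step toward equilibrium.** For each $i$, consider the unilateral deviation $\alpha_i\mapsto\alpha_i-\tau d_i$, where $0<\tau\le\eta/K$. The new rate lies between $\alpha_i$ and $a$, so it is feasible and at most $K$. On $B^c$, the new total is at least $K-2\eta$.

Extend the restriction of $R$ to $[K-2\eta,K]$ beyond $K$ by its tangent line. The extension is at most $R$, and its derivative is bounded and Lipschitz. By Taylor's formula and (7), player $i$'s gain on $B^c$ is at least

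$$\tau|R'(s)|\,d_i\big(\alpha_i-h(s)\big)-C_3\tau^2d_i^2$$

for a constant $C_3$. Since $h$ is decreasing on $[K-\eta,K]$, on $B^c$ we have

$$\sum_id_i\big(\alpha_i-h(s)\big)=W-(s-s^*)\big(h(s)-h(s^*)\big)\ge W.$$

Also $|R'|$ is bounded away from zero on this interval. We can therefore fix $\tau$, independently of $M$, so that the gains sum to at least $c_1W$ on $B^c$, with $c_1>0$. On $B$, they sum to at least $-\sum_iU_i\ge-K$.

The equilibrium inequalities and (10) now give

$$0\ \ge\ c_1\mathbb E[W\mathbf 1_{B^c}]-K\,\mathbb P(B)\ \ge\ \Big(c_1-\frac{KC_2}{M}\Big)\mathbb E[W\mathbf 1_{B^c}].$$

For large $M$ this forces $\mathbb E[W\mathbf 1_{B^c}]=0$. Then $\mathbb P(B)=0$ by (10), so $W=0$ almost surely. ∎

The last lemma gives a certificate for Definition 2.

**Lemma 4.6.** Let $\boldsymbol\alpha^*$ be a sustaining profile with total $s^*>0$. Put $n^*=R(s^*)$ and $x_k^*=\xi_k(n^*)$. Suppose that for each player $i$ there is $(\hat x,\hat n)\in[0,1]^{N+1}$ such that:

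(i) $z(\hat x)=s^*-\alpha_i^*$, and $\rho_k(x_k^*)=n^*$ whenever $\hat x_k\ne x_k^*$;

(ii) $\hat n=0$ unless $\alpha_i^*=m_i$;

(iii) for every $k$, the number $\rho_k(x_k^*)-\hat n+(x_k^*-\hat x_k)\rho_k'(x_k^*)$ is nonnegative, and it is zero if $x_k^*<1$.

Then $\boldsymbol\alpha^*$ is dynamically implementable.

*Proof.* From the given initial state, solve (2) with the rates

$$\alpha_j=\alpha_j^*\big(1-(n^*-n)_+\big),\qquad j=1,\dots,M.$$

Take the resulting functions of time as the schedules. With reference point $(x^*,n^*)$, formulas (5) and (6) give $\dot V\le-s^*(n^*-n)_+^2+e$. By Barbalat's lemma, $(n^*-n(t))_+\to0$. Hence $\alpha_j(t)\to\alpha_j^*$ and $\liminf_TJ_j^T\ge\alpha_j^*n^*$ for all $j$.

Now let player $i$ use any schedule $\alpha_i(\cdot)$ while the others keep theirs. Then $s(t)=\alpha_i(t)+s^*-\alpha_i^*+o(1)$. Apply (5) with player $i$'s reference point $(\hat x,\hat n)$.

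By (1), the $k$-th term of the sum in (5) is concave in $x_k$. By (iii), it is largest at $x_k^*$. By (i), the sum is therefore at most $(n^*-\hat n)\alpha_i^*$. Thus

$$\dot V\le(n^*-\hat n)\alpha_i^*-(n-\hat n)\alpha_i(t)+o(1)\le n^*\alpha_i^*-n\,\alpha_i(t)+o(1),$$

where the second inequality uses (ii). Integrating and using $V\ge0$ gives $\limsup_TJ_i^T\le\alpha_i^*n^*$. This bound also applies to the prescribed schedule, so its payoff converges to $U_i(\boldsymbol\alpha^*)$. ∎

We can now state the main result.

**Theorem 4.1.** Consider the extraction game with $N\ge1$ responsible populations, $M\ge1$ players and caps $m_i\in(0,\infty]$. Let $\mathcal S$ be its set of sustaining Nash equilibria.

**1) Every instance.** The set $\mathcal S$ is nonempty and is the union of the polytopes $\mathcal P(s)$. If $M\ge2$ and there are no caps, then at most $4N^2$ of these are nonempty, and each nonempty one contains exactly one symmetric profile. For every $N\ge1$ and $M\ge2$, some instance without caps has at least $N$ nonempty polytopes.

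**2) One responsible population.** Let $N=1$, and put

$$\kappa:=\frac{(\theta+\beta)\,(\delta_{RT0})_+\,(\delta_{RT0}+\delta_{TR1})}{Y}.$$

- (a) If $\sum_i\min\{m_i,\kappa\}<K$, then $\mathcal S$ is the single profile $\alpha_i^*=\min\{m_i,h(s^*)\}$, where $s^*$ is the unique solution of $\sum_i\min\{m_i,h(s)\}=s$ in $(0,K)$. This case applies whenever $\delta_{RT0}\le0$, and for such policies $\boldsymbol\alpha^*$ is also the only sustaining correlated equilibrium.
- (b) Otherwise,
$$\mathcal S=\Big\{\boldsymbol\alpha:\ \sum_i\alpha_i=\theta,\ \ 0\le\alpha_i\le\min\{m_i,\kappa\}\Big\}.$$
This is a point if $\sum_i\min\{m_i,\kappa\}=\theta$, and it has dimension $M-1$ if that sum exceeds $\theta$.

In both cases, every element of $\mathcal S$ is dynamically implementable.

**3) Many players.** Fix any responsible populations and any $m>0$. There is $M_0$ such that the following holds for all $M\ge M_0$ and all caps $m_i\ge m$.

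- (a) If $\delta^k_{RT0}\le0$ for some $k$, then $\mathcal S$ is a single symmetric profile, and this profile is the only sustaining correlated equilibrium.
- (b) If $\delta^k_{RT0}>0$ for all $k$, then $K=\sum_k\theta_k$ and
$$\mathcal S=\Big\{\boldsymbol\alpha:\ \sum_i\alpha_i=K,\ \ 0\le\alpha_i\le\min\{m_i,H(K)\}\Big\}.$$
This set has dimension $M-1$ and contains the profile $\alpha_i=K/M$.

In both cases, the symmetric element of $\mathcal S$ is dynamically implementable.

*Proof.* **Part 1, upper bound.** The first assertion is Lemma 4.2. Without caps, $\mathcal P(s)$ is convex and invariant under permutations. If nonempty, it therefore contains $(s/M,\dots,s/M)$.

An equilibrium level $n=R(s)\in(0,1)$ determines $s=Z(n)$, so it suffices to count levels. At most $2N$ levels are among the thresholds $\ell_k,u_k$. Any other level satisfies $\ell_k<n<u_k$ for some $k$. Otherwise $Z$ would be constant near $n$, contrary to the maximality in the definition of $R$.

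For such a level, $Z'(n)<0$, $s<K$, and $R$ is a smooth local inverse of $Z$. So $h(s)=-nZ'(n)$, and (8) gives

$$Z(n)+MnZ'(n)=0.$$

There are at most $2N-1$ open intervals between consecutive thresholds. On each, $Z=P_1/P_2$ for polynomials of degree at most $N$, and the equation becomes

$$P_1P_2+Mn\,(P_1'P_2-P_1P_2')=0.$$

This polynomial has degree at most $2N$. If it vanished identically, then near the given level $Z$ would be a positive multiple of $n^{-1/M}$, which is not rational for $M\ge2$. So there are at most $2N+2N(2N-1)=4N^2$ levels.

**Part 1, lower bound.** Choose $0<n_1<\dots<n_N<1/(M+1)$. Let $\Lambda_k$ be the tangent line to $n^{-1/M}$ at $n_k$. It vanishes at $(M+1)n_k<1$, so we can choose $b>0$ with $\Lambda_k(1)<-b$ for all $k$.

The function $\max\{\Lambda_1,\dots,\Lambda_N,-b\}$ is convex and piecewise linear, with $N$ kinks $u_k\in(0,1)$. It therefore equals

$$-b+\sum_kw_k(1-n/u_k)_+ \tag{11}$$

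for some $w_k>0$. It is positive at $0$, so $\sum_kw_k>b$. Put $\beta_k=bw_k/\sum_jw_j$ and $\theta_k=w_k-\beta_k>0$, and choose

$$\delta^k_{SP0}=u_k,\qquad\delta^k_{PS1}=1-u_k,\qquad\delta^k_{RT0}=0,\qquad\delta^k_{TR1}=1.$$

These populations are responsible and have $\rho_k(x)=u_k(1-x)$, so $Z$ is the function (11).

Since $Z(n)\le n^{-1/M}$ with equality at each $n_k$, we have $R(s)\le s^{-M}$ with equality at $s_k:=n_k^{-1/M}$. If the other players each choose $s_k/M$, the rate $\alpha_i$ earns at most

$$\alpha_i\Big(\alpha_i+\frac{M-1}{M}s_k\Big)^{-M}.$$

This bound is largest at $\alpha_i=s_k/M$, where it is attained. So each of the $N$ totals $s_k$ supports a symmetric sustaining equilibrium.

**Part 2, Nash equilibria.** By (1), $U_i$ is concave in $\alpha_i$ as long as the total is at most $K$, and it vanishes beyond. By (7), a profile with $s<K$ is thus an equilibrium if and only if (8) holds.

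A profile with $s=K$ is sustaining exactly when $\delta_{RT0}>0$, in which case $K=\theta$. It is then an equilibrium if and only if $\alpha_i\le h(K)$ for all $i$. This requires $\Gamma(K)\ge K$.

The formula for $h$ in Lemma 4.3 gives $h(K)=\kappa$. The function $\Gamma$ is continuous, and $\Gamma(0)>0$. By Lemma 4.3, the equation $\Gamma(s)=s$ has exactly one solution in $(0,K)$ if $\Gamma(K)<K$, and none otherwise. This proves both descriptions of $\mathcal S$.

**Part 2, correlated equilibria.** Let $\delta_{RT0}\le0$. Then $\kappa=0$ and $R$ is Lipschitz on $[0,\infty)$. A sustaining correlated equilibrium has $s<K$ almost surely. Put $d_i=\alpha_i-\alpha_i^*$, $\sigma=s-s^*$ and $h^*=h(s^*)$.

Apply the deviations $\alpha_i\mapsto\alpha_i-\tau d_i$, sum the inequalities, divide by $\tau$, and let $\tau\downarrow0$. Dominated convergence and (7) give

$$\mathbb E\big[|R'(s)|\,Q\big]\le0,\qquad Q:=\sum_id_i\big(\alpha_i-h(s)\big).$$

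Since $h(s)/s$ is strictly decreasing and $h(0)>0$, and by the Cauchy–Schwarz inequality,

$$\sigma\big(h(s)-h^*\big)\le\frac{h^*\sigma^2}{s^*}\le h^*\sum_i\frac{d_i^2}{\alpha_i^*}.$$

Suppose $\boldsymbol\alpha\ne\boldsymbol\alpha^*$. The first inequality is strict if $\sigma\ne0$, and the second is strict if $\sigma=0$. Hence

$$Q>\sum_id_i\Big(\alpha_i-h^*-\frac{h^*d_i}{\alpha_i^*}\Big)=\sum_i\alpha_id_i\Big(1-\frac{h^*}{\alpha_i^*}\Big).$$

A term with $\alpha_i^*=h^*$ vanishes. In any other term, $\alpha_i^*=m_i<h^*$ and $d_i\le0$, so the term is nonnegative. Thus $Q>0$ away from $\boldsymbol\alpha^*$, and $\boldsymbol\alpha=\boldsymbol\alpha^*$ almost surely.

**Part 2, implementation.** Take $\boldsymbol\alpha^*\in\mathcal S$, so that $x^*=(\beta+s^*)/w$ and $\rho(x^*)=n^*$. For player $i$, set $\hat x=x^*-\alpha_i^*/w\in(0,1]$. Then

$$\lambda:=n^*+(x^*-\hat x)\rho'(x^*)=n^*\Big(1-\frac{\alpha_i^*}{h(s^*)}\Big)\in[0,1].$$

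If $s^*=K$, then $x^*=1$, and we take $\hat n=0$. If $s^*<K$, we take $\hat n=\lambda$, which by (8) is zero unless $\alpha_i^*=m_i$. Lemma 4.6 applies in both cases.

**Part 3(a).** Here $n_\infty=0$. Existence, symmetry and uniqueness follow from Lemmas 4.2, 4.4 and 4.5.

For implementation, let $\mathcal A=\{k:\ell_k\le0\}$. By (9), $n^*=O(1/M)$. So for large $M$ we have $x_k^*=1$ for $k\notin\mathcal A$, and $\ell_k<n^*<u_k$ for $k\in\mathcal A$. Take $\hat n=0$ and

$$\hat x_k=x_k^*+\frac{n^*}{\rho_k'(x_k^*)}\quad(k\in\mathcal A),\qquad\hat x_k=1\quad(k\notin\mathcal A).$$

These lie in $[0,1]$ for large $M$, because $\rho_k'<0$ and $\hat x_k\to\xi_k(0)>0$. Moreover,

$$z(x^*)-z(\hat x)=-n^*Z'(n^*)=h(s^*)=\alpha_i^*.$$

The number in condition (iii) is $0$ for $k\in\mathcal A$ and $\ell_k>0$ otherwise. So Lemma 4.6 applies.

**Part 3(b).** Here $n_\infty>0$, so Lemmas 4.2 and 4.4 give $\mathcal S=\mathcal P(K)$. Since $R=0$ beyond $K$, we have $L_i(K)=0$. By (4), $H(K)\ge n_\infty/C_0$. For large $M$, the profile $\alpha_i=K/M$ therefore satisfies all the defining inequalities strictly, which gives dimension $M-1$.

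At this profile, $n^*=n_\infty$ and every $x_k^*$ equals $1$. Choose $j$ with $\ell_j=n_\infty$. Take $\hat n=0$, $\hat x_j=1-K/(Mw_j)$, and $\hat x_k=1$ for $k\ne j$. The numbers in (iii) are $\ell_k-O(1/M)$. They are positive for large $M$, so Lemma 4.6 applies. ∎

To compare with [1], take $N=1$ and no caps. In case 2(a), the equilibrium solves $s=Mh(s)$, an equation of degree at most two whose relevant root is computed in [1, Thm. 4.1]. Case 2(b) is the condition $M\kappa\ge\theta$, which rearranges to the condition $\delta_{RT0}\ge C(\frac{M-1}{M}\theta;\delta_{SP0})$ of that theorem. For $M\ge2$, the symmetric equilibrium is thus the only sustaining one if and only if $M\kappa\le\theta$.

For example, let $\theta=1$, $\beta=0.4$, $\delta_{TR1}=2.1$, $\delta_{PS1}=\delta_{SP0}=2$ and $\delta_{RT0}=0.2$. Then $\kappa\approx0.169$. The sustaining equilibrium is unique for $M\le5$, and there is a continuum for $M\ge6$.

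Two restrictions in part 3(a) cannot be removed. First, $M_0$ must depend on the responsible populations: for every $M\ge2$, the construction in part 1 gives two populations with $\delta^k_{RT0}=0$ and two sustaining equilibria.

Second, uniqueness does not extend to coarse correlated equilibria, as is familiar from linear Cournot games [17]. Take $N=1$, no caps, $M\ge2$, $\delta_{RT0}=0$ and $D$ constant, so that $R$ is affine on $[0,K]$. Starting from $\boldsymbol\alpha^*$, transfer a small rate $\omega$ between players 1 and 2, in a direction chosen by a fair coin. Expected utilities are unchanged. A constant deviation earns either what it earns against $\boldsymbol\alpha^*$ or $O(\omega)$, so it is unprofitable for small $\omega$.

## V. Impact of equilibrium extraction

We now ask how much of the resource is left when there are many greedy players. The answer is the number $n_\infty$ in (3), under every equilibrium notion above. This extends [1, Prop. 5.1], which treats the symmetric equilibrium for $N=1$.

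**Proposition 5.1.** Fix the responsible populations and $m>0$, and let all caps be at least $m$.

1) If $\delta^k_{RT0}>0$ for all $k$, then every sustaining Nash equilibrium has resource level exactly $n_\infty>0$ for $M\ge M_0$.

2) Otherwise, the level $R_M^*$ of the sustaining Nash equilibrium satisfies

$$\lim_{M\to\infty}MR_M^*=K\Bigg(\sum_{k:\ \delta^k_{RT0}\le0}\frac{w_kY_k}{(\delta^k_{SP0}-\delta^k_{RT0})^2}\Bigg)^{-1}.$$

3) There is a constant $C_4$ such that, for all $M\ge2$, every coarse correlated equilibrium with $\mathbb P(R>0)>0$ satisfies

$$0\le\mathbb E[R\mid R>0]-n_\infty\le C_4\frac{\log M}{M}.$$

The logarithm can be dropped if $n_\infty=0$.

*Proof.* Item 1 follows from part 3(b) of Theorem 4.1 and $R(K)=n_\infty$.

For item 2, (9) gives $MR_M^*\to K|R'(K)|=K/|Z'(0+)|$. Only populations with $\delta^k_{RT0}\le0$ contribute to $Z'(0+)$. For these, $\xi_k(0)=\delta^k_{SP0}/(\delta^k_{SP0}-\delta^k_{RT0})$ and $D_k(\xi_k(0))=Y_k/(\delta^k_{SP0}-\delta^k_{RT0})$. By (1), $\xi_k'(0+)=-Y_k/(\delta^k_{SP0}-\delta^k_{RT0})^2$.

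For item 3, Lemma 4.1(b) lets us assume that the equilibrium is sustaining. We may also assume $m\le K$. Put $\zeta=K-s$ and $\mu=\mathbb E\zeta$. By (4), $0\le\mathbb E R(s)-n_\infty\le C_0\mu$. Summing the inequalities for a constant deviation $b\in(0,m]$ gives

$$K\,\mathbb E R(s)\ \ge\ \sum_i\mathbb E U_i\ \ge\ Mb\,\mathbb E R(s+b). \tag{12}$$

If $n_\infty=0$, then (4) and (12) give $KC_0\mu\ge Mbc_0(\mu-b)$. Taking $b=m\mu/(2K)$ yields $\mu=O(1/M)$.

If $n_\infty>0$, then (12) gives $\mathbb P(\zeta\ge b)\le K/(Mn_\infty b)$ for $b\le m$. By monotonicity, $\mathbb P(\zeta\ge b)\le K^2/(Mn_\infty mb)$ for all $b\in(0,K]$. Hence

$$\mu\le\frac KM+\int_{K/M}^K\mathbb P(\zeta\ge b)\,db=O\Big(\frac{\log M}{M}\Big).\qquad∎$$

The limiting level depends only on the weakest policy, and not on any restoration or consumption rate. Suppose a system has $n_\infty>0$, and one more responsible population with $\delta_{RT0}\le0$ joins it. The newcomer could sustain the resource by itself, and it strictly raises the capacity $K$. Nevertheless, however small its rates are, it lowers the many-player limit to zero.

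The reason is that the resource was protected by the jump of $R$ at $K$, where any further extraction destroyed a player's whole payoff. The newcomer makes $R$ approach zero continuously, and a large number of small players then push the resource toward depletion.

## VI. Conclusion

We described all sustaining pure equilibria of the resource extraction game with heterogeneous responsible populations and unequal caps. With one responsible population, we found the exact boundary between uniqueness and a continuum. With several, even symmetric equilibria can be multiple. For fixed responsible populations and caps bounded away from zero, this multiplicity of resource levels disappears once there are enough players, and the weakest policy decides whether the commons survives.

Three questions remain open. Without caps and for $M\ge2$, the largest possible number of sustaining equilibrium levels is located only between $N$ and $4N^2$. The threshold $M_0$ has not been optimized. When every $\delta^k_{RT0}$ is positive, Proposition 5.1 bounds the resource level of correlated equilibria, but we have not classified them.
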